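# CLASSIFYING THE DUAL PAIRS OF CONVEX EXTREMUM PROBLEMS OVER SEPARABLE SPACES, WITH A SHARP THRESHOLD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## Abstract

Two convex extremum problems are given, each with its homogenized problem. In separable metrizable locally convex spaces we determine when one closed convex perturbation function has the first problem as its primal and the second as its dual. Two conditions are necessary and sufficient: weak duality, including its homogeneous forms, and equality of the optimal values whenever the solutions of either homogenized problem form a subspace of finite codimension. In these spaces, therefore, any two dual pairs with the same optimal values can exchange partners.

For nonzero Hilbert spaces the criterion is valid exactly when both dimensions lie below a combinatorial cardinal $\mathfrak n$, where $\mathrm{non}(\mathcal M)\le\mathfrak n\le 2^{\aleph_0}$. In dimension $\mathfrak n$ there is a continuous norm whose minimization has no duality gap under any closed convex perturbation with parameters in a normed space. In dimension $\aleph_1$ the criterion holds if and only if every set of $\aleph_1$ real numbers is meager.

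For coercive dual problems the perturbations may range over any infinite dimensional Banach space. As a by-product, every such space has an increasing sequence of proper closed convex cones with dense union. This settles the analogue for cones of the separable quotient problem.

## 1. Introduction

A convex extremum problem (P) acquires a dual (P\*) when it is embedded in a convex family of perturbed problems. The classification theory of convex programming asks which properties of (P) can occur together with which properties of (P\*).

Duffin [7] introduced the asymptotic and homogenized problems on which this theory rests. Ben-Israel, Charnes and Kortanek [2] found that 11 of 49 conceivable joint states occur. Kallina and Williams [15] brought in the homogeneous constraint sets. Kortanek [17] attached homogenized problems (H) and (H\*) to an arbitrary convex pair and found 11 of 121 compound states.

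Each of these tables tests a finite list of properties, and a longer list might reveal a new relationship. Here we prescribe the four problems (P), (H), (P\*), (H\*) in their entirety and ask whether a single family produces them. The answer decides every joint property of these problems at once.

**Example 1.** Consider the problems

$$\text{minimize } 1+\|x\|,\qquad\qquad \text{maximize } -\|y\|.$$

If $x$ or $y$ ranges over a finite dimensional space, these problems are not dual to each other. There a nonempty bounded solution set excludes a duality gap [19, Section 30].

**Example 2.** Let $x$ and $y$ range over $\ell_2$. Then the same two problems are dual to each other. We shall obtain a Lipschitz convex-concave function $L$ on $\ell_2\times\ell_2$ with

$$\sup_y L(x,y)=1+\|x\|,\qquad \inf_x L(x,y)=-\|y\|.$$

Theorem 2 shows that in separable metrizable locally convex spaces the obstruction in Example 1 is the only one besides weak duality. That obstruction can be read from the homogenized problems.

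Separability cannot simply be dropped. Theorem 3 finds the exact dimension at which the criterion fails in Hilbert spaces. At that dimension there appears a problem which depends on infinitely many variables and yet admits no gap with any normed space of perturbations. Whether such a problem exists in dimension $\aleph_1$ is independent of ZFC. Theorems 4 and 5 give positive results in Banach spaces of any density. We do not give a complete criterion above the threshold.

The necessity of our two conditions is classical [7], [19], and the second belongs to the same circle of results as the Clark–Duffin theorem [8]. The closest converse we know is due to Ernst and Volle [9]. They characterize, in Euclidean spaces, the objectives that give no gap for any constraints and the feasible sets that give no gap for any objective. For conditions and examples in infinite dimensions see [5], [13], [23]. These works do not prescribe the dual problem. Devices borrowed from functional analysis and set theory are credited where they are used.

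## 2. Problems, Homogenized Problems and Duality States

Let $(E,E^*)$ and $(F,F^*)$ be separated dual pairs of real vector spaces. Topological terms refer to the weak topologies unless a norm is specified. A normed or locally convex space is paired with its topological dual. The function $\iota_D$ equals $0$ on $D$ and $+\infty$ elsewhere.

We use two standard facts [22]. A closed proper convex function $g$ equals $g^{**}$, and its recession function $g0^+$ is the support function of $\operatorname{dom}g^*$.

Let $g$ be closed, proper and convex on $F\times E$. In the language of [17] and [19], it is the graph function of a bifunction. Put

$$f(x)=g(0,x),\quad r(x)=(g0^+)(0,x),\quad k(y)=g^*(y,0),\quad s(y)=(g^*0^+)(y,0).\tag{1}$$

These functions define four programs:

- Program (P): seek $v=\inf\{f(x):x\in E\}$.
- Program (P\*): seek $v^*=\sup\{-k(y):y\in F^*\}$.
- Program (H): seek $\inf\{r(x):x\in E\}$.
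- Program (H\*): seek $\sup\{-s(y):y\in F^*\}$.

Our dual variable differs from that of [17] by a sign.

We now describe such data without reference to $g$. A **problem on $E$** is a pair $(f,r)$ of one of two kinds:

- $f$ is closed, proper and convex, and $r=f0^+$;
- $f\equiv+\infty$, and $r$ is any closed proper sublinear function.

Thus the homogenized problem is additional information only when (P) is inconsistent. Problems $(k,s)$ on $F^*$ are defined in the same way, and we always write $v=\inf f$ and $v^*=-\inf k$.

The pairs in (1) are problems. Two problems are **dual** if (1) holds for some closed proper convex $g$. Exchanging $g$ and $g^*$ shows that this relation is symmetric.

The **minorant set** of $(f,r)$ is

$$\Phi=\{(z,\alpha)\in E^*\times\mathbb R:\ \langle x,z\rangle-\alpha\le f(x)\ \text{ and }\ \langle x,z\rangle\le r(x)\ \text{ for all }x\}.$$

It equals $\operatorname{epi}f^*$ for a problem of the first kind and $\partial r(0)\times\mathbb R$ for one of the second. In both cases it is nonempty, closed, convex and stable under increasing $\alpha$, and

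$$f(x)=\sup_{\Phi}\,(\langle x,z\rangle-\alpha),\qquad r(x)=\sup_\Phi\,\langle x,z\rangle .\tag{2}$$

We denote the projection of $\Phi$ on $E^*$ by $Z$, and the minorant set of $(k,s)$ by $\Psi\subset F\times\mathbb R$.

A problem $(f,r)$ is **regular** if $\{x:r(x)\le0\}$ is a linear subspace of finite codimension. This says that the optimal solutions of (H) form such a subspace.

**LEMMA 1.** Let $Z$ be any convex set with support function $r$.

(a) If $(f,r)$ is regular, then $\operatorname{span}Z$ is finite dimensional and $0$ is interior to $Z$ in that span.

(b) If $(f,r)$ is not regular, then either (i) some $e\in E$ is nonpositive on $Z$ and negative at a point $w\in Z$, or (ii) $\operatorname{span}Z$ is infinite dimensional.

*Proof.* The set $\{r\le0\}$ is the polar cone of $Z$. It is a subspace exactly when (i) fails. It then equals $Z^\perp$, which has finite codimension exactly when (ii) fails. This proves (b).

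If both fail and $0$ is not interior to $Z$ in its span, finite dimensional separation gives a nonzero functional on $\operatorname{span}Z$ that is nonpositive on $Z$. It is induced by an element of $E$, which then satisfies (i). This contradiction proves (a). ∎

## 3. The Two Necessary Relations

Consider the following conditions on two problems.

**(W)** $v\ge v^*$. Moreover $r\ge0$ if $v^*>-\infty$, and $s\ge0$ if $v<+\infty$.

**(R)** If either problem is regular, then $v=v^*$.

**PROPOSITION 1.** Dual problems satisfy (W) and (R).

*Proof.* Fenchel's inequality gives $f(x)+k(y)\ge0$, so $v\ge v^*$. If $k(y)<\infty$, then $(y,0)\in\operatorname{dom}g^*$, and hence $r\ge0$. The statement about $s$ is symmetric.

For (R), suppose $(f,r)$ is regular and put $q(z)=\inf_y g^*(y,z)$. Then $q$ is convex, $q^*=f$, $q(0)=-v^*$, and $\operatorname{dom}q$ has support function $r$. By Lemma 1, $\operatorname{dom}q$ is finite dimensional and has $0$ in its relative interior.

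If $q(0)=-\infty$, then $v=v^*=+\infty$. Otherwise $q(0)$ is finite and $q$ has a subgradient $x\in E$ at $0$. Then $f(x)=q^*(x)=-q(0)=v^*$, so $v=v^*$. ∎

A proper function that is bounded below has a nonnegative recession function. With this observation, (W) leaves the eleven cases of Table 1, numbered as in [2] and [17].

| State | $v$ | $v^*$ | $r\ge0$ | $s\ge0$ |
|---|---|---|---|---|
| 1 | finite | finite | yes | yes |
| 2 | $+\infty$ | finite | yes | yes |
| 3, 4 | $+\infty$ | $+\infty$ | yes | yes, no |
| 5 | finite | $-\infty$ | yes | yes |
| 7, 8 | $-\infty$ | $-\infty$ | yes, no | yes |
| 11, 6 | $+\infty$ | $-\infty$ | yes | yes, no |
| 9, 10 | $+\infty$ | $-\infty$ | no | yes, no |

*Table 1*

In the absence of a gap, the converse of Proposition 1 is immediate.

**PROPOSITION 2.** Two problems satisfying (W) and $v=v^*$ are dual.

*Proof.* If $v$ is finite, take $g(u,x)=f(x)+k^*(u)-v$. Then $g^*(y,z)=k(y)+f^*(z)+v$. Since $k^*(0)=v$ and $f^*(0)=-v$, we obtain (1).

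If $v=-\infty$, then $f$ is proper, $k\equiv+\infty$ and $s\ge0$. Take $g(u,x)=f(x)+\iota_D(u)$, where $D=\partial s(0)$ contains $0$. Then $g^*(y,z)=s(y)+f^*(z)$ and $f^*(0)=+\infty$, which gives (1). The case $v=+\infty$ is symmetric. ∎

## 4. Constructing a Bifunction from Two Flexible Problems

Call $(f,r)$ **flexible** if there are nonempty bounded sets $\Phi_1\subset\Phi_2\subset\cdots\subset\Phi$ with dense union, and vectors $e_n\in E$, such that

$$\langle e_n,z\rangle\le-1\quad\text{for all }(z,\alpha)\in\Phi_n .$$

The functions

$$f_n(x)=\sup_{\Phi_n}\,(\langle x,z\rangle-\alpha)$$

are then finite, closed and convex. They increase to $f$ by (2), and

$$f_n(te_m)\to-\infty\quad\text{as }t\to+\infty,\qquad n\le m.\tag{3}$$

So each approximating problem has a homogenized problem with value $-\infty$.

**THEOREM 1.** Over arbitrary dual pairs, two flexible problems satisfying (W) are dual.

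*Proof.* Let $\Psi_m$, $d_m$, $k_m$ be the objects for $(k,s)$ that correspond to $\Phi_n$, $e_n$, $f_n$. We first choose $x_m\in E$ and $y_n\in F^*$ with

$$f_n(x_m)+k_m(y_n)\le0\qquad\text{for all }n,m.\tag{4}$$

Start with $y_1=0$. Given $y_1,\dots,y_m$, use (3) to choose a multiple $x_m$ of $e_m$ satisfying (4) for $n\le m$. Then choose a multiple $y_{m+1}$ of $d_m$ with $f_{m+1}(x_j)+k_j(y_{m+1})\le0$ for $j\le m$. Each step involves finitely many inequalities, and each pair of indices is treated at some step.

Let $\psi:F\to[-\infty,+\infty]$ be the function whose epigraph is $\Psi$. Define

$$g(u,x)=\max\Big\{\psi(u),\ \sup_n\,[\,f_n(x)+\langle u,y_n\rangle\,]\Big\}.\tag{5}$$

Its epigraph is closed and convex, and $g>-\infty$ because $f_1$ is finite. If $(u,\beta)\in\Psi_m$, then (4) gives

$$f_n(x_m)+\langle u,y_n\rangle\le f_n(x_m)+k_m(y_n)+\beta\le\beta$$

for every $n$. Hence $g(u,x_m)\le\beta$, and $g$ is proper.

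*The dual side.* The projection of $\operatorname{epi}g$ on $F\times\mathbb R$ contains every $\Psi_m$ and is contained in $\Psi$. It is therefore dense in $\Psi$. By (2),

$$g^*(y,0)=\sup_\Psi\,(\langle u,y\rangle-\beta)=k(y),\qquad (g^*0^+)(y,0)=\sup_\Psi\,\langle u,y\rangle=s(y).$$

*The primal side.* We have $g(0,x)=\max\{\psi(0),f(x)\}$. If $f(x)<\infty$, then (W) gives $(0,f(x))\in\Psi$, so $\psi(0)\le f(x)$. Thus $g(0,\cdot)=f$.

By (5), $(0,x,t)$ is a recession direction of $\operatorname{epi}g$ exactly when two conditions hold:

- $(0,t)$ is a recession direction of $\Psi$;
- $\langle x,z\rangle\le t$ on every $\Phi_n$, that is, $r(x)\le t$.

The second implies the first. Indeed, if $k\equiv+\infty$, every $(0,t)$ is a recession direction of $\Psi$, and otherwise $t\ge r(x)\ge0$ by (W). Hence $(g0^+)(0,x)=r(x)$. ∎

## 5. Classification in Separable Spaces

The ordering by last index in the next proof is the device behind Klee's ubiquitous convex sets [16].

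**PROPOSITION 3.** A nonregular problem with a separable minorant set is flexible.

*Proof.* Let the points $a_j=(z_j,\alpha_j)$ be dense in $\Phi$. Choose $b_j\in\Phi$ with first coordinate $w_j$ as follows. In case (i) of Lemma 1, take $w_j=w$. In case (ii), take

$$w_j\notin\operatorname{span}\{z_1,\dots,z_j,w_1,\dots,w_{j-1}\}.$$

The finite sets

$$\Phi_n=\{(1-1/i)\,a_j+(1/i)\,b_j:\ 1\le i,j\le n\}$$

increase and have dense union.

No convex combination of their first coordinates is zero. In case (i), $e$ is negative at all of them. In case (ii), let $j$ be the largest index that occurs with positive weight. The combination is a positive multiple of $w_j$ plus an element of the displayed span. Strict separation of $0$ from a polytope now gives $e_n$. ∎

**THEOREM 2.** Let $E$ and $F$ be separable metrizable locally convex spaces. A problem on $E$ and a problem on $F^*$ are dual if and only if they satisfy (W) and (R). The same holds over arbitrary dual pairs when $\Phi$ and $\Psi$ are separable.

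*Proof.* Every subset of $F\times\mathbb R$ is separable. So is every subset of $E^*\times\mathbb R$, since this space is a countable union of weak\* compact metrizable sets. It is therefore enough to prove the second assertion.

Necessity is Proposition 1. For sufficiency, use Proposition 2 if $v=v^*$. Otherwise neither problem is regular, by (R), and Proposition 3 and Theorem 1 apply. ∎

In the next two corollaries $E$ and $F$ are separable, metrizable and locally convex.

**COROLLARY 1.** Suppose $(f_i,r_i)$ is dual to $(k_i,s_i)$ for $i=1,2$, and that $v_1=v_2$ and $v_1^*=v_2^*$. Then $(f_1,r_1)$ is dual to $(k_2,s_2)$.

*Proof.* Each clause of (W) and (R) involves only the two values and at most one of the problems. ∎

Thus, once the two values are fixed, refining Table 1 by further properties of (P), (H) and of (P\*), (H\*) produces no new exclusion between the two sides.

**COROLLARY 2.** Let $f$ be closed, proper and convex on $E$, with finite infimum $v$. If $(f,f0^+)$ is regular, every dual has value $v$. Otherwise every element of $[-\infty,v]$ is the value of a dual arising from one real perturbation parameter.

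*Proof.* The first assertion is (R). For the second, take $F=\mathbb R$, $s=\iota_{[0,\infty)}$ and $k=c+s$ with $-v\le c\le+\infty$. ∎

To justify Example 2, apply Theorem 2 to $f=1+\|\cdot\|$ and $k=\|\cdot\|$ on $\ell_2$. Put

$$L(x,y)=\inf_u\,[\,g(u,x)-\langle u,y\rangle\,].$$

This function is convex-concave, with $\sup_yL=f$ and $\inf_xL=-k$. Hence $-\|y\|\le L(x,y)\le1+\|x\|$. By convexity in $x$ and concavity in $y$, these bounds make $L$ 1-Lipschitz in each variable.

## 6. Classification in Hilbert Spaces of Arbitrary Dimension

### 6.1 The threshold

Call an infinite cardinal $\kappa$ **matching** if there is a family of at most $\kappa$ sequences $\mathbb N\to\kappa$ such that every sequence $\mathbb N\to\kappa$ agrees with some member at infinitely many places. The continuum is matching, since one can take all sequences. Let $\mathfrak n$ be the least matching cardinal.

Write $\mathrm{non}(\mathcal M)$ for the least size of a nonmeager subset of $\mathbb R$, or equivalently of $\mathbb N^{\mathbb N}$. A theorem of Miller and Bartoszyński [1, Section 2.4] states that this is also the least size of a family in $\mathbb N^{\mathbb N}$ such that every element of $\mathbb N^{\mathbb N}$ agrees infinitely often with some member. Restricting attention to sequences of integers gives

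$$\aleph_1\le\mathrm{non}(\mathcal M)\le\mathfrak n\le2^{\aleph_0}.$$

Every sequence in $\omega_1$ lies in a countable ordinal. The same theorem therefore shows that $\mathfrak n=\aleph_1$ if and only if $\mathrm{non}(\mathcal M)=\aleph_1$. Cardinal invariants of this kind have been used to estimate the dimensions of barrelled spaces [4], [20].

**THEOREM 3.** (a) Let $E$ and $F$ be nonzero Hilbert spaces. Conditions (W) and (R) characterize the dual pairs of problems if and only if $\dim E<\mathfrak n$ and $\dim F<\mathfrak n$.

(b) Every Hilbert space $E$ with $\dim E\ge\mathfrak n$ carries a continuous seminorm $f$, with kernel of infinite codimension, that has the following property. For every normed space $F$ and every closed proper convex $g$ on $F\times E$ with $g(0,\cdot)=f$, one has $v^*=v=0$. If $\dim E=\mathfrak n$, then $f$ can be taken to be a norm.

In particular, the criterion for $E=F=\ell_2(\omega_1)$ fails under the continuum hypothesis. It holds under Martin's axiom together with the negation of that hypothesis.

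### 6.2 Dimensions below the threshold

**LEMMA 2.** Suppose $Z$ lies in a normed space on which the functionals $\langle e,\cdot\rangle$ are continuous. Each of the following conditions implies that the problem is flexible.

(a) There are vectors $e_n$ such that the points $(z,\alpha)\in\Phi$ with $\langle e_n,z\rangle\le-1$ for all large $n$ are dense in $\Phi$.

(b) There are vectors $e_n$ and a point $w\in Z$, with $\langle e_n,w\rangle\ne0$ for all $n$, such that the points $(z,\alpha)\in\Phi$ with $\langle e_n,z\rangle/\langle e_n,w\rangle\to0$ are dense in $\Phi$.

*Proof.* Under (a), let $\Phi_n$ consist of the points of $\Phi$ with $\|z\|\le n$, $|\alpha|\le n$ and $\langle e_j,z\rangle\le-1$ for all $j\ge n$. Discard the initial empty sets.

Under (b), rescale so that $\langle e_n,w\rangle=-n$. For $z$ as in (b) and $0<\delta<1$,

$$\langle e_n,(1-\delta)z+\delta w\rangle=-n(\delta+o(1)).$$

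Letting $\delta\to0$ gives (a). ∎

The next lemma is a standard coding argument; compare [1, Section 2.4].

**LEMMA 3.** Let $\Gamma$ have infinite cardinality $\lambda$, where $\lambda$ is not matching. Let sets $S_\xi(n)\subset\Gamma$ with $|S_\xi(n)|\le8^n$ be given for $\xi<\lambda$ and $n\in\mathbb N$. Then there is a sequence $(\gamma_n)$ in $\Gamma$ such that, for each $\xi$, $\gamma_n\notin S_\xi(n)$ for all large $n$.

*Proof.* Partition $\mathbb N$ into blocks $I_n$ of size $8^n$, and fix bijections $\rho_n:\Gamma\to\Gamma^{I_n}$. Choose lists $(\gamma_{\xi,i})_{i\in I_n}$ that include all of $S_\xi(n)$. Put

$$t_\xi(i)=\rho_n(\gamma_{\xi,i})(i),\qquad i\in I_n.$$

Since $\lambda$ is not matching, some sequence $t$ agrees with each $t_\xi$ only finitely often. Let $\gamma_n=\rho_n^{-1}(t|_{I_n})$. If $\gamma_n\in S_\xi(n)$, then $t$ and $t_\xi$ agree somewhere on $I_n$. For each $\xi$ this happens only finitely often. ∎

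**PROPOSITION 4.** In a Hilbert space of dimension less than $\mathfrak n$, every nonregular problem is flexible.

*Proof.* Let $(\mathbf 1_\gamma)_{\gamma\in\Gamma}$ be an orthonormal basis of the closed span of $Z$, and write $z(\gamma)$ for coordinates. By Proposition 3 we may assume that $\lambda=|\Gamma|$ is uncountable. Choose a norm dense family $(z_\xi,\alpha_\xi)_{\xi<\lambda}$ in $\Phi$. For $R\in\mathbb N$ put

$$C_R=\{z:\|z\|\le R,\ (z,R)\in\Phi\},\qquad \Gamma_R=\{\gamma:\ |z(\gamma)|>1/R\text{ for some }z\in C_R\}.$$

The sets $C_R$ cover $Z$, so the sets $\Gamma_R$ cover $\Gamma$.

*Case 1. Some $\Gamma_R$ has cardinality $\lambda$.* The set

$$S_\xi(n)=\{\gamma\in\Gamma_R:\ |z_\xi(\gamma)|>2^{-n}\}$$

has at most $4^n\|z_\xi\|^2$ elements. Replace it by the empty set for the finitely many $n$ at which its size exceeds $8^n$. Lemma 3 gives $\gamma_n\in\Gamma_R$ such that, for each $\xi$, $|z_\xi(\gamma_n)|\le2^{-n}$ for all large $n$.

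Suppose the functionals $z\mapsto2^nz(\gamma_n)$ were pointwise bounded on $C_R$. By Baire's theorem they would be uniformly bounded on a relative neighborhood of some $z_0\in C_R$. That neighborhood contains $z_0+t(C_R-z_0)$ for some $t>0$, so they would be uniformly bounded on $C_R$. This contradicts $\gamma_n\in\Gamma_R$.

Hence some $w\in C_R$ satisfies $2^n|w(\gamma_n)|\to\infty$ along a subsequence. Lemma 2(b) applies to the vectors $\mathbf 1_{\gamma_n}$ along that subsequence.

*Case 2. Every $\Gamma_R$ has cardinality less than $\lambda$.* Then $\lambda$ is an increasing union of sets $\Xi_n$ of smaller cardinality. Each $z_\xi$ has countable support, so we can choose $\gamma_n$ outside the supports of all $z_\xi$ with $\xi\in\Xi_n$. For each $\xi$ we then have $z_\xi(\gamma_n)=0$ for all large $n$.

Each set $\{(z,\alpha)\in\Phi:z(\gamma_n)=0\}$ is a proper hyperplane section of the convex set $\Phi$. It is therefore closed and nowhere dense in $\Phi$ for the norm. Baire's theorem gives $w\in Z$ with $w(\gamma_n)\neq0$ for all $n$, and Lemma 2(b) applies. ∎

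### 6.3 Dimensions at and above the threshold

The following proposition is proved in Appendix 1.

**PROPOSITION 5.** Let $|\Gamma|=\mathfrak n$. There is a bounded, closed, convex, symmetric set $C\subset\ell_2(\Gamma)$, containing every $\mathbf 1_\gamma$, such that for no sequence $(x_n)$ in $\ell_2(\Gamma)$ is the set

$$\{z\in C:\ \langle x_n,z\rangle>0\text{ for all large }n\}\tag{6}$$

norm dense in $C$.

*Proof of Theorem 3.* We begin with (b). Regard $\ell_2(\Gamma)$ as a closed subspace of $E$, equal to $E$ if $\dim E=\mathfrak n$. Let $f$ be the support function of $C$. It is a continuous seminorm with kernel $\ell_2(\Gamma)^\perp$.

Given $g$, put $q(z)=\inf_yg^*(y,z)$. Then $q^*=f$, so $q\ge q^{**}=\iota_C$. Since $q$ is convex and nonnegative, $\iota_C$ is its lower semicontinuous hull for the norm.

Suppose $q(0)=-v^*>0$, and fix $0<\eta<q(0)$. The set $\{q<\eta\}$ is norm dense in $C$. It is covered by the increasing sequence of convex sets

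$$D_n=\{z:\ g^*(y,z)\le\eta\text{ for some }y\text{ with }\|y\|\le n\}.$$

These sets are closed because balls in $F^*$ are weak\* compact, and none contains $0$. Choose $x_n$ strictly positive on $D_n$. Since $D_n\subset C$, we may project $x_n$ onto $\ell_2(\Gamma)$. The set (6) is then dense, contrary to Proposition 5. This proves (b).

For (a), if both dimensions are below $\mathfrak n$, combine Propositions 1, 2 and 4 with Theorem 1.

If $\dim E\ge\mathfrak n$, take $f=r$ from (b). Let $s$ be the indicator function of a ray issuing from $0$ in $F^*$, and let $k=1+s$. Neither problem is regular, and (W) holds. But $v^*=-1$, so by (b) the problems are not dual. The case $\dim F\ge\mathfrak n$ is symmetric. ∎

## 7. Perturbations in an Arbitrary Banach Space

The set $C$ of Proposition 5 is weakly compact. On the dual side, weak compactness is necessary for any failure of flexibility.

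**THEOREM 4.** Let $F$ be a Banach space. A problem on $F^*$ is flexible if its minorant set $\Psi$ has a bounded subset that is not relatively weakly compact.

*Proof.* Put $C_R=\{u:\|u\|\le R,\ (u,R)\in\Psi\}$ and $U=\bigcup_{R\in\mathbb N}C_R$. By hypothesis, some $C_R$ is not weakly compact. We shall find an integer $R$ and functionals $d_n\in F^*$ with the following property:

> For every $u\in U$ and $0<\delta<1$ there is $c\in C_R$ such that $\langle(1-\delta)u+\delta c,\,d_n\rangle\le-1$ for all large $n$.

This suffices by Lemma 2(a), because $(1-\delta)(u,\beta)+\delta(c,R)$ tends to $(u,\beta)\in\Psi$ as $\delta\to0$.

*Case 1. Some $C_R$ contains a sequence $(c_j)$ equivalent to the unit vector basis of $\ell_1$.* Map the $c_j$ onto a dense sequence in the unit ball of $\ell_2$. Every bounded operator from $\ell_1$ to $\ell_2$ is 2-summing, and a 2-summing operator extends boundedly to any Banach space containing its domain [6]. So this map extends to a bounded operator $T:F\to\ell_2$.

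The set $T(C_R)$ contains the ball of radius $1/2$. Indeed, if $\|p_0\|\le1/2$, choose $j_i$ successively so that $p_i=2p_{i-1}-Tc_{j_i}$ has norm at most $1/2$. Then $p_0=T(\sum_{i\ge1}2^{-i}c_{j_i})$.

Given $u$ and $\delta$, we can therefore choose $c\in C_R$ such that the $n$th coordinate of $(1-\delta)Tu+\delta Tc$ equals $2^{-n}$ for all large $n$. Take $d_n=-2^nT^*\mathbf 1_n$.

*Case 2. No $C_R$ contains such a sequence.* Then neither does the bounded set $A=\bigcup_RR^{-2}C_R$, because a sequence in $A$ bounded away from zero has a subsequence in one of the pieces.

Fix $R$ with $C_R$ not weakly compact. Choose $u^{**}$ in its weak\* closure in $F^{**}$ and $\theta>0$ with $\operatorname{dist}(u^{**},F)>\theta$. Following James [12], choose alternately

- $\ell_n$ in the unit ball of $F^*$, vanishing at $c_1,\dots,c_{n-1}$, with $u^{**}(\ell_n)>\theta$;
- $c_n\in C_R$ with $\ell_i(c_n)>\theta$ for $i\le n$.

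Then

$$\ell_n(c_j)\ge\theta\quad(n\le j),\qquad \ell_n(c_j)=0\quad(n>j).\tag{7}$$

By Lemma 5 in Appendix 2, some convex block sequence of $(\ell_n)$ converges pointwise on $A$, and hence on $U$. Pass to this block sequence, and retain those $c_j$ whose indices end a block. This preserves (7). A weak\* cluster point of the new functionals vanishes at every $c_j$. Subtracting it, we keep (7) and obtain $\ell_n(u)\to0$ for all $u\in U$.

Given $u$ and $\delta$, the numbers $t_n=1/n+\sup_{i\ge n}|\ell_i(u)|$ decrease to zero. Choose weights $a_j\ge0$ with sum $1$ such that $\delta\theta\sum_{j\ge n}a_j=t_n$ for all large $n$. Then $c=\sum a_jc_j$ lies in $C_R$, and (7) gives

$$\ell_n((1-\delta)u+\delta c)\ge1/n$$

for all large $n$. Take $d_n=-n\ell_n$. ∎

Call a closed proper convex function **coercive** if it majorizes $\varepsilon\|\cdot\|-c$ for some $\varepsilon>0$ and $c\in\mathbb R$.

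**THEOREM 5.** Let $E$ and $F$ be infinite dimensional Banach spaces. Suppose that $E$ is separable or contains an infinite dimensional reflexive subspace. Then problems with coercive objectives $f$ on $E$ and $k$ on $F^*$ are dual if and only if $v\ge v^*$.

*Proof.* Coercivity makes $r$ and $s$ positive away from $0$. So (W) reduces to $v\ge v^*$, and neither problem is regular. It also gives $\Phi$ and $\Psi$ nonempty norm interiors. By Proposition 1 and Theorem 1 it suffices to show that both problems are flexible.

If $E$ is separable, use Proposition 3. Otherwise take a basic sequence $(e_n)$ in a reflexive subspace, and let $V_m$ be the closed span of $\{e_n:n\ge m\}$. The subspace $X=\bigcup_mV_m^\perp$ is norm dense in $E^*$, since its annihilator in $E^{**}$ is

$$\bigcap_mV_m^{\perp\perp}=\bigcap_mV_m=\{0\}.$$

As $\Phi$ is convex with nonempty interior, $\Phi\cap(X\times\mathbb R)$ is dense in $\Phi$. Baire's theorem gives $w\in Z$ with $\langle e_n,w\rangle\ne0$ for all $n$. Lemma 2(b) shows that $(f,r)$ is flexible.

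If $F$ is reflexive, the same argument applies to $(k,s)$. If $F$ is not reflexive, Theorem 4 applies. ∎

**COROLLARY 3.** Every infinite dimensional Banach space $F$ contains closed convex cones $K_1\subset K_2\subset\cdots$, all different from $F$, whose union is dense.

*Proof.* The preceding proof shows that $k=s=\iota_{\{0\}}$ is flexible. Here $\Psi=F\times[0,\infty)$. With $\Psi_n$ and $d_n$ as in the definition of flexibility, put

$$K_n=\{u:\langle u,d_j\rangle\le0\text{ for all }j\ge n\}.$$

This cone contains the projection of $\Psi_n$, and it is proper because $d_n\ne0$. The union is convex and weakly dense, hence norm dense. ∎

With subspaces in place of cones, this property is equivalent to the existence of an infinite dimensional separable quotient [21]. According to [18], the statement that every infinite dimensional Banach space has such a quotient is independent of ZFC, relative to the consistency of a measurable cardinal. Corollary 3 requires no additional axiom.

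## Appendix 1. Proof of Proposition 5

For $x\in\ell_2(\Gamma)$, let $x_1^*\ge x_2^*\ge\cdots$ be the decreasing rearrangement of the moduli of its coordinates. We use the Lorentz norm

$$N(x)=\sum_jx_j^*/j,\qquad \|x\|_\infty\le N(x)\le2\|x\|_2 .$$

A **staircase** is a vector $z=\sum_j\varepsilon_j\mathbf 1_{\pi(j)}/j$, where $\pi:\mathbb N\to\Gamma$ is injective and $\varepsilon_j=\pm1$. It satisfies $|\langle x,z\rangle|\le N(x)$.

For a countably infinite $A\subset\Gamma$, let $\Sigma_A$ be the set of staircases supported in $A$. Give it the product topology of the sequences $(\pi(j),\varepsilon_j)_j$. It is homeomorphic to $\mathbb N^{\mathbb N}$, and its inclusion in $\ell_2(\Gamma)$ is continuous.

Apply the matching property to the set of finite subsets of $\Gamma$, and take the union of the terms of each sequence in the family. After enlarging these unions if necessary, we obtain a family $\mathcal A$ of at most $\mathfrak n$ countably infinite subsets of $\Gamma$ with the following property. Every sequence of finite subsets of $\Gamma$ has infinitely many terms inside one member of $\mathcal A$.

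Let $\mathcal Z$ consist of all vectors $\pm\mathbf 1_\gamma$ together with, for each $A\in\mathcal A$, a nonmeager subset of $\Sigma_A$ of size $\mathrm{non}(\mathcal M)$. Then $|\mathcal Z|=\mathfrak n$.

**LEMMA 4.** For every sequence of nonzero vectors $x_n\in\ell_2(\Gamma)$ there are $z\in\mathcal Z$, $\theta>0$ and vectors $p_i$ such that, for every $i$,

- $p_i$ is a finite nonnegative combination of the $x_n$ with $n\ge i$;
- $N(p_i)=1$ and $\langle p_i,z\rangle\le-\theta$.

*Proof.* Normalize so that $N(x_n)=1$. If $x_n(\gamma)\not\to0$ for some $\gamma$, take $z=\pm\mathbf 1_\gamma$ and a subsequence. Assume from now on that every coordinate tends to zero.

*Step 1. There are combinations $p_i$ of the required form with $N(p_i)=1$ and $\|p_i\|_\infty\to0$.*

If $\liminf\|x_n\|_\infty=0$, a subsequence will do. Otherwise $\|x_n\|_\infty\ge\tau$ for some $0<\tau\le1$. Passing to a subsequence, we find disjoint finite sets $B_n$ such that $|x_n(\gamma)|\le\tau2^{-n-1}$ for $\gamma\notin B_n$.

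The sum $x_{i+1}+\dots+x_{2i}$ has supremum norm at most $2$. It has a coordinate of modulus at least $\tau/2$ in each of $B_{i+1},\dots,B_{2i}$. Its $N$-norm is therefore at least $(\tau/2)\sum_{j\le i}1/j$. Normalizing these sums gives the $p_i$.

*Step 2. Some $z\in\mathcal Z$ satisfies $\langle p_l,z\rangle<-1/4$ for infinitely many $l$.*

Choose finite sets $A_l$ such that the restriction of $p_l$ to $A_l$ has $N$-norm at least $3/4$. Choose $A\in\mathcal A$ containing $A_l$ for infinitely many $l$. The sets

$$O_i=\{z\in\Sigma_A:\ \langle p_l,z\rangle<-1/4\text{ for some }l\ge i\}$$

are open. We claim that they are dense.

Prescribe the first $J$ steps of a staircase in $A$. Choose $l\ge i$ with $A_l\subset A$ and $J\|p_l\|_\infty<1/4$. Let $t_1\ge t_2\ge\cdots$ be the moduli of $p_l$ on $A_l$, followed by zeros. Continue the staircase through the unused points of $A_l$ in decreasing order of modulus, and then through other points of $A$. At each new step take the sign opposite to that of $p_l$.

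At a position $j>J$ the modulus of $p_l$ is at least $t_j$. Therefore

$$\langle p_l,z\rangle\le J\|p_l\|_\infty-\sum_{j>J}t_j/j\le2J\|p_l\|_\infty-\tfrac34<-\tfrac14 .$$

This proves the claim. Hence $\bigcap_iO_i$ is comeager in $\Sigma_A$ and meets $\mathcal Z$. Passing to a subsequence of $(p_l)$ proves the lemma. ∎

We now place each element of $\mathcal Z$ at many sharp vertices of a convex set. Adding vertices along a biorthogonal system is a device from the renorming theory of the Mazur intersection property; compare [14].

Choose a map $\gamma\mapsto z_\gamma$ from $\Gamma$ onto $\mathcal Z$ with all fibers uncountable. Put

$$w_\gamma=3\cdot\mathbf 1_\gamma+z_\gamma,\qquad C=\overline{\operatorname{conv}}\,\{\pm w_\gamma,\ \pm\mathbf 1_\gamma:\ \gamma\in\Gamma\}.$$

This set is bounded and symmetric, and $|\langle x,c\rangle|\le4N(x)$ for all $c\in C$.

Fix $\gamma$, and let $C'$ be the closed convex hull of the generators other than $w_\gamma$. The coordinate $\gamma$ is at least $2$ at $w_\gamma$ and at most $1$ on $C'$. Since $C'$ is weakly compact, each $c\in C$ can be written as $(1-t)w_\gamma+tc'$ with $c'\in C'$ and $0\le t\le1$. Comparing coordinates gives $t\le\|c-w_\gamma\|_2$. Consequently

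$$|\langle x,c-w_\gamma\rangle|\le8\,\|c-w_\gamma\|_2\,N(x)\qquad(c\in C,\ x\in\ell_2(\Gamma)).\tag{8}$$

Suppose that the set (6) is dense for some sequence $(x_n)$. After discarding finitely many terms, all $x_n$ are nonzero. Take $z$, $\theta$ and $p_i$ from Lemma 4. Choose $\gamma$ with $z_\gamma=z$ outside the countable union of the supports of the $x_n$. Then $\langle p_i,w_\gamma\rangle\le-\theta$ for every $i$.

By (8), every $c\in C$ with $\|c-w_\gamma\|_2<\theta/8$ satisfies $\langle p_i,c\rangle<0$ for all $i$. But a point $c$ of the set (6) satisfies $\langle p_i,c\rangle>0$ for all large $i$. So (6) misses a neighborhood of $w_\gamma$, a contradiction. ∎

## Appendix 2. A Lemma on Convex Blocks

A **convex block sequence** of $(\ell_n)$ is a sequence $b_n\in\operatorname{conv}\{\ell_i:i\in I_n\}$, where $I_1<I_2<\cdots$ are finite sets. The following lemma is a localized form of a theorem of Bourgain [3], and the argument goes back to Hagler and Johnson [11]. We include it in order to have the statement for subsets. For background see [10].

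**LEMMA 5.** Let $A$ be a nonempty bounded subset of a Banach space $F$ that contains no sequence equivalent to the unit vector basis of $\ell_1$. Then every sequence in the unit ball of $F^*$ has a convex block sequence converging pointwise on $A$.

*Proof.* For a sequence $b$ in the dual unit ball, put

$$\Delta(b)=\sup_{u\in A}\,\big(\limsup_nb_n(u)-\liminf_nb_n(u)\big).$$

This number does not depend on finitely many terms, and it does not increase on passing to convex blocks.

Starting with the given sequence $b^{(1)}$, choose a convex block sequence $b^{(j+1)}$ of $b^{(j)}$ whose $\Delta$ is within $1/j$ of the infimum over all such sequences. The diagonal sequence $b=(b_j^{(j)})_j$ is eventually a convex block sequence of each $b^{(j)}$. Hence every convex block sequence of $b$ has the same value $\Delta=\Delta(b)$. We show that $\Delta=0$.

Suppose $\Delta>0$, and let $M_1,\dots,M_K$ be infinite subsets of $\mathbb N$. Form a convex block sequence $b'$ in which each term is the average of $K$ terms of $b$, one indexed in each $M_i$. Choose $u\in A$ at which the oscillation of $b'$ exceeds $\Delta-\Delta/(4K)$. All cluster values of $b_n(u)$ lie in some interval $[a-\Delta/2,a+\Delta/2]$.

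Each $M_i$ must contain infinitely many $n$ with $b_n(u)>a+\Delta/4$, and infinitely many with $b_n(u)<a-\Delta/4$. Otherwise the oscillation of $b'$ at $u$ would be at most $\Delta-\Delta/(4K)$.

Apply this splitting successively with $K=1,2,4,\dots$. We obtain $u_j\in A$ and $a_j\in\mathbb R$ such that, for every finite pattern of signs $\sigma_1,\dots,\sigma_m$, some $n$ satisfies

$$\sigma_j(b_n(u_j)-a_j)>\Delta/4\qquad(j\le m).$$

Subtracting the functionals belonging to two opposite patterns gives

$$\Big\|\sum_jt_ju_j\Big\|\ge\frac\Delta4\sum_j|t_j|$$

for all finite sequences of scalars. This contradicts the hypothesis on $A$. ∎
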